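# How Much Are the Dice Worth? Dependent Bandits, Switching Costs and Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit optimization when rewards may depend on the whole history, subject only to a known bound $\tau$ on the cumulative bias of repeated pulls. Take any known class of mean-payoff functions with values in $[1/4,3/4]$ and metric entropy $D$. Let $S$ be its minimax regret over $\lfloor n/\tau\rfloor$ rounds with i.i.d. rewards and unit switching costs. We prove that its minimax regret over $n$ dependent rounds lies between $\Omega(\tau S)$ and $\widetilde O(\tau\min\{(n/\tau)^{1/5},D\}(S+1))$. In the worst case over classes, the factor $\min\{(n/\tau)^{1/5},D\}$ is optimal up to logarithms at every level of entropy. If one-way functions secure against polynomial-size circuits exist, polynomial-time learners cannot in general attain the entropy bound.

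## 1 Introduction

We study online optimization with bandit feedback in an environment that remembers. At time $t$ a learner pulls an arm $X_t\in\mathcal X$ and receives a reward $Y_t\in[0,1]$, whose law may depend on all earlier pulls and rewards. Each arm has a long-run mean payoff $f(x)$. The only statistical assumption is that the expected total reward of any number of consecutive pulls of $x$ stays within $\tau$ of what $f(x)$ predicts. Policy search in an average-reward decision process is the standard example: arms are policies, and $\tau$ bounds the spans of their bias functions.

Write $f^*=\sup_x f(x)$ and $\Delta(x)=f^*-f(x)$. The regret and the pseudo-regret are

$$\mathcal R_n=nf^*-\sum_{t=1}^nY_t,\qquad \overline{\mathcal R}_n=\sum_{t=1}^n\Delta(X_t).$$

This model comes from the extended abstract *"God Doesn't Play Dice with the World"* (Anonymous, n.d.) and is developed by Azar et al. (2014). For locally smooth payoffs, their HCT algorithm keeps the i.i.d. rate $\widetilde O(n^{(d+1)/(d+2)})$ of Kleinberg et al. (2008) and Bubeck et al. (2011), where $d$ is the near-optimality dimension. Kar and Singh (2024) obtain a rate of the same form for uniformly ergodic policies. These results treat particular structures with algorithms built for them. The theory of arbitrary payoff classes, on the other hand, assumes unbiased rewards (Foster et al., 2021; Hanneke and Wang, 2024; Brukhim et al., 2025). To our knowledge, the general question behind HCT has remained open: can independence always be given up, and if not, what is it worth?

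We answer this for every known class of payoffs with values in $[1/4,3/4]$, when $n$ and $\tau$ are known. Let $D$ be the metric entropy of the class. Up to logarithms, the answer is the factor

$$\rho\approx\min\{(n/\tau)^{1/5},\,D\}.$$

1. For every class, the dependent problem is at least as hard as the i.i.d. problem with switching costs, slowed down by $\tau$. It is harder by at most the factor $\rho$, apart from an additive term $\tau\rho$ (Theorem 1).
2. At every level of entropy, some class pays this factor (Theorem 2). We deduce the worst dependent regret compatible with a given i.i.d. rate (Corollary 3).
3. Under a standard cryptographic assumption, there are classes of small entropy on which dependence is cheap statistically, but forces every polynomial-time learner to incur linear regret (Theorem 4).

The upper bounds use *samplers*, which turn dependent rewards into bits that any i.i.d. algorithm can consume. The main new sampler draws each bit from the median of a set of candidate functions, and checks that median with a run of random length. A wrong median halves the candidate set with probability proportional to its squared error. The lower bound uses a class in which a good arm must combine weak evidence from many other arms. Dependence hides this evidence from short runs, and bounded independence lets a small class hide it as well as a large one.

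Several ingredients are borrowed. Sequential comparison with a uniform threshold appears in simulation (Łatuszyński et al., 2011; Korattikara et al., 2014). Random run lengths are used for debiasing by Glynn and Rhee (2014) and Dorfman and Levy (2022). Halving is classical (Littlestone, 1988), and paying the entropy for online estimation is central to Foster et al. (2021). Blocking, and the link between memory and switching costs, are familiar from adversarial bandits (Arora et al., 2012; Cesa-Bianchi et al., 2013). Arms that only point to the optimum appear in the constructions of Hanneke and Wang (2024) and Brukhim et al. (2025).

## 2 Background

### 2.1 Statistical Assumption

An environment specifies, for every $t\ge1$, the law of $Y_t$ given $X_t$ and all earlier arms and rewards. It does not see the learner's private randomness.

**Assumption 1** (Mixing; Azar et al., 2014). *There is an integer $\tau\ge1$ such that, after any history $\mathcal H$, the rewards $Y_1,\dots,Y_t$ of any $t$ consecutive pulls of any arm $x$ satisfy*

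$$\Big|\,\mathbb E\Big[\sum_{i=1}^t\big(Y_i-f(x)\big)\,\Big|\,\mathcal H\Big]\Big|\le\tau .$$

### 2.2 Geometrical Assumptions

We need no smoothness and no metric on $\mathcal X$. All maps are taken to be measurable.

**Assumption 2** (Known class). *The function $f$ belongs to a known class $\mathcal F$ of functions from $\mathcal X$ to $[1/4,3/4]$.*

The range keeps the noise of the i.i.d. benchmark away from zero. For payoffs in $[0,1]$, the map $Y\mapsto1/4+Y/2$ preserves Assumption 1, so our upper bounds apply with the rescaled class as the benchmark.

Fix integers $1\le\tau\le n$ and set

$$M=\lfloor n/\tau\rfloor,\qquad \ell=2\ln(100n),\qquad \eta=\frac1{100\sqrt{n\ell}} .$$

Let $\mathcal G_0\subset\mathcal F$ be a smallest $\eta$-cover of $\mathcal F$ in the supremum norm, and define

$$D=1+\log_2|\mathcal G_0|\in[1,\infty],\qquad \rho=\min\{M^{1/5},D\}.$$

We compare four minimax values of $\mathcal F$:

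- $V_\tau(n)$ and $\overline V_\tau(n)$ are the minimax expected regret and pseudo-regret over environments satisfying Assumptions 1 and 2.
- $I(m)$ is the minimax expected regret over $m$ rounds when each pull of $x$ returns an independent Bernoulli$(f(x))$ reward.
- $S(m)$ is defined like $I(m)$, with an extra cost of one for each change of arm.

By randomized rounding, Bernoulli rewards are the hardest i.i.d. rewards in $[0,1]$. Both $I$ and $S$ are nondecreasing, and $I\le S$. The letter $C$ denotes universal constants, and $\widetilde O,\widetilde\Omega$ hide powers of $\ell$.

## 3 Algorithm

Let $\mathcal A$ be any algorithm for Bernoulli rewards with horizon $m\le n$. When $\mathcal A$ requests its $t$-th arm $x_t$, our learner calls a sampler. The sampler pulls only $x_t$ and returns a bit $Z_t$, which is handed to $\mathcal A$ as the reward. If the call used fewer than $\lceil n/m\rceil$ pulls, the learner keeps pulling $x_t$ until it reaches that number. The learner stops at time $n$.

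We use Algorithm 1 if $m^{1/4}\le D$, and Algorithm 2 otherwise. In both, $\widehat\mu_j$ is the average of the first $j\tau$ rewards of the current call or test, and $r_j=4\sqrt{\ell/j}$.

---

**Algorithm 1** A call of the threshold sampler.

**Require:** an arm $x$, and the least power of two $J\ge\sqrt{40m\ell}$.

1. Draw $U$ uniformly from $(0,1)$.
2. For $j=1,2,4,\dots,J$, extend the run on $x$ to $j\tau$ pulls. If $|\widehat\mu_j-U|>2r_j$ or $j=J$, stop and return $\mathbf 1\{U<\widehat\mu_j\}$.

---

**Algorithm 2** A call of the halving sampler.

**Require:** an arm $x$, a set $\mathcal G$ kept between calls and initially equal to $\mathcal G_0$, and

$$K=\lceil6400\,\ell^2n\rceil,\qquad B=\min\{K,\lceil12800\,\ell^2(D+\ell)\rceil\}.$$

A *test of depth $j$* pulls $x$ a further $j\tau$ times. It then deletes every $g\in\mathcal G$ with $|g(x)-\widehat\mu_j|>r_j$, unless this would empty $\mathcal G$.

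1. Run a test of depth $B$.
2. Let $q$ be a median of the values $g(x)$, $g\in\mathcal G$, chosen among these values.
3. Draw $U$ uniformly from $(0,1)$ and run a test of depth $\min\{\lceil B/U\rceil,K\}$.
4. Return a fresh Bernoulli$(q)$ bit.

---

Both samplers keep the *total squared bias* of their $m$ bits below $1/(10\ell)$ with high probability. Plain averaging would need about $\tau\sqrt m$ pulls per bit for this. Algorithm 1 needs about $\tau m^{1/4}$, because most comparisons are settled early. Algorithm 2 needs about $\tau D$, because $\mathcal G$ can be halved at most $D$ times.

### 3.1 Main Results

The proofs are in the appendices.

**Theorem 1** (Every class). *Under Assumptions 1 and 2,*

$$\frac{\tau}{24}\,S(M)\;\le\;V_\tau(n)\;\le\;C\ell^4\,\tau\rho\,\big(S(\lceil M/\rho\rceil)+1\big),$$

$$\frac{\tau}{3}\,I(M)\;\le\;\overline V_\tau(n)\;\le\;C\ell^4\,\tau\rho\,\big(I(\lceil M/\rho\rceil)+1\big).$$

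Since $\lceil M/\rho\rceil\le M$, the theorem determines $V_\tau(n)+\tau$ and $\overline V_\tau(n)+\tau$ up to logarithms whenever $D$ is polylogarithmic. The next theorem shows that, as a function of $n$, $\tau$ and $D$, the factor $\rho$ cannot be improved in either line beyond logarithms. From now on, let $\lambda=8\ln(16n)$.

**Theorem 2** (The factor is optimal). *Let $1\le\rho_0\le(n/\tau)^{1/5}/(16\lambda)$. There is a finite class satisfying Assumption 2, with $D\le C\lambda^2\rho_0$, such that*

$$\min\{V_\tau(n),\overline V_\tau(n)\}\ \ge\ \frac{\tau\rho_0}{128}\,\big(S(M)+1\big).$$

We can also start from an ordinary i.i.d. rate, with no control on switches.

**Corollary 3** (Worst-case rates). *Let $\alpha\in[0,1)$ and $A\ge1$. Under Assumptions 1 and 2, if $I(m)\le Am^\alpha$ for all $m\le n$, then*

$$V_\tau(n)=\widetilde O\Big(A\tau\big(M^{\alpha}\rho^{1-\alpha}+M^{1/(2-\alpha)}\big)\Big),\qquad \overline V_\tau(n)=\widetilde O\big(A\tau M^{\alpha}\rho^{1-\alpha}\big).$$

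*Conversely, let $n/\tau\ge(16\lambda)^5$ and $D_0\ge1$. Some finite class with $A=O(\log n)$ and $D=\widetilde O(D_0)$ attains the first bound up to logarithms, with $\min\{M^{1/5},D_0\}$ in place of $\rho$. The same is true of the second bound if $\alpha\ge1/2$.*

For example, take $\tau$ constant and the entropy unrestricted. In the worst case, an i.i.d. regret of $n^{(d+1)/(d+2)}$ becomes $n^{(d'+1)/(d'+2)}$, where

$$d'=\max\{d+1,\ (5d+2)/4\}.$$

Switching sets the price for $d<2$, and lost information sets it for $d>2$. HCT achieves $d'=d$ because of the structure of its class.

**Theorem 4** (Efficient learners pay more). *Suppose that one-way functions secure against polynomial-size circuits exist. Fix $\gamma\in(0,1/5)$ and $\tau=1$. For large $n$ there are classes $\mathcal F_n$ satisfying Assumption 2, with $\log_2|\mathcal F_n|\le n^\gamma$ and arms described by $O(n)$ bits, such that:*

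*(a) with i.i.d. rewards, a polynomial-time learner has expected regret plus switching cost $O(n^{4/5}\log n)$;*

*(b) $V_1(n)=\widetilde O(n^{4/5+\gamma})$;*

*(c) under Assumption 1, every polynomial-time learner has worst-case expected regret at least $n/20$ for all large $n$.*

## 4 Discussion

**Run time and space.** Algorithm 1 stores a constant number of scalars and does constant work per pull. It therefore adds almost nothing to the resources used by $\mathcal A$. Algorithm 2 may have to enumerate a cover, and Theorem 4 shows that, under its hypothesis, no efficient procedure can replace it in general. Brukhim et al. (2025) prove computational hardness for bandits without dependence. In Theorem 4 it is the dependence that creates the hardness.

**Sample complexity.** Suppose $m$ i.i.d. pulls find a near-optimal arm with failure probability $\beta$. Apply Lemmas 6 and 7 with the sampler parameter $n$ set to $m$. Then $\widetilde O(\tau m\min\{m^{1/4},D\})$ dependent pulls, in expectation, find one with failure probability at most $e^2\beta+1/(1000m)$. The class of Appendix C shows that this overhead is optimal up to logarithms.

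**The notion of mixing matters.** Suppose instead that, after any history, the $t$-th reward of a run has mean within $e^{-t/\tau}$ of $f(x)$. Waiting $\lceil\tau\ell\rceil$ pulls and rounding the last reward at random is then an accurate sampler, and Appendix A gives the upper bounds of Theorem 1 with $\rho=1$. So a bound on the cumulative bias can be polynomially less useful than the same bound on a geometric mixing time.

**What remains open.** Both samplers need an upper bound on $\tau$. We do not compare with Bernoulli benchmarks whose means approach $0$ or $1$. Our hard classes depend on the horizon. Finally, large entropy does not by itself force a large price, as HCT shows. We do not determine where each individual class lies between the two sides of Theorem 1.

## References

Anonymous (n.d.). "God doesn't play dice with the world": Time to move beyond i.i.d. assumption. Extended abstract.

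Arora, R., Dekel, O., and Tewari, A. (2012). Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*.

Azar, M. G., Lazaric, A., and Brunskill, E. (2014). Online stochastic optimization under correlated bandit feedback. In *ICML*. arXiv:1402.0562.

Brukhim, N., Pacchiano, A., Dudík, M., and Schapire, R. (2025). On the hardness of bandit learning. arXiv:2506.14746.

Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. (2011). X-armed bandits. *Journal of Machine Learning Research*, 12:1655–1695.

Cesa-Bianchi, N., Dekel, O., and Shamir, O. (2013). Online learning with switching costs and other adaptive adversaries. In *NIPS*.

Dorfman, R. and Levy, K. Y. (2022). Adapting to mixing time in stochastic optimization with Markovian data. In *ICML*.

Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

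Glynn, P. W. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. arXiv:1409.4302.

Hanneke, S. and Wang, K. (2024). A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597.

Håstad, J., Impagliazzo, R., Levin, L. A., and Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28:1364–1396.

Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 2:161–162.

Kar, A. and Singh, R. (2024). Policy zooming: Adaptive discretization-based infinite-horizon average-reward reinforcement learning. arXiv:2405.18793.

Kleinberg, R., Slivkins, A., and Upfal, E. (2008). Multi-armed bandits in metric spaces. In *STOC*, pages 681–690.

Korattikara, A., Chen, Y., and Welling, M. (2014). Austerity in MCMC land: Cutting the Metropolis–Hastings budget. In *ICML*.

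Łatuszyński, K., Kosmidis, I., Papaspiliopoulos, O., and Roberts, G. O. (2011). Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*, 38:441–452.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318.

## Appendix A. The Upper Bounds of Theorem 1

### A.1 Consecutive pulls

**Lemma 5.** *Condition on any history and pull $x$ repeatedly.*

*(a) For every bounded stopping time $T$, $\big|\mathbb E\sum_{t\le T}(Y_t-f(x))\big|\le2\tau$.*

*(b) For every $j\ge1$, $|\mathbb E\widehat\mu_j-f(x)|\le1/j$ and $\mathbb P\big(|\widehat\mu_j-f(x)|>3\sqrt{\ell/j}\big)\le2e^{-\ell}$.*

*Proof.* (a) Continue pulling $x$ up to a deterministic time $T'\ge T$. Apply Assumption 1 to the sum up to $T'$. Apply it again, conditionally at time $T$, to the sum from $T+1$ to $T'$, and subtract.

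(b) The first claim is Assumption 1. For the second, let $Q_i$ be the conditional expectation of $\sum_{t\le j\tau}(Y_t-f(x))$ given the first $i\tau$ rewards. It equals the centered sum of those rewards plus a term in $[-\tau,\tau]$. Hence $|Q_0|\le\tau$, and given the past, $Q_i-Q_{i-1}$ lies in an interval of length $3\tau$. By the Azuma–Hoeffding inequality, $|Q_j|\le\tau+3\tau\sqrt{j\ell/2}$ with probability at least $1-2e^{-\ell}$. Divide by $j\tau$ and use $\ell\ge9$. ∎

### A.2 The samplers

Let $\mathcal H_t$ contain everything that has happened when call $t$ starts (Algorithm 1), or when its first test ends (Algorithm 2). This includes $x_t$ and the random seed of $\mathcal A$. Put $q_t=\mathbb P(Z_t=1\mid\mathcal H_t)$.

**Lemma 6.** *Let the sampler be called on $m\le n$ adaptively chosen arms, with arbitrary pulls between calls. Given the past at its start, each call has expected length at most $\kappa_m=C\ell^4\tau\min\{m^{1/4},D\}$. With probability at least $1-5ne^{-\ell}$,*

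$$\sum_{t=1}^m\big(q_t-f(x_t)\big)^2\le\frac1{10\ell}.\tag{1}$$

*Proof for Algorithm 1.* Imagine the run continued to $J\tau$ pulls regardless of $U$. This full run is independent of $U$, and the sampler sees a prefix of it.

Outside an event of probability $2Je^{-\ell}$, every dyadic $j\le J$ has $|\widehat\mu_j-f(x_t)|\le r_j$, and so $|\widehat\mu_j-\widehat\mu_J|\le2r_j$. The output then equals $\mathbf 1\{U<\widehat\mu_J\}$, a bit whose mean is $\mathbb E\widehat\mu_J$. Since $\ell\le10n$, we have $2J^2\le320m\ell\le e^\ell$. Therefore

$$|q_t-f(x_t)|\le 1/J+2Je^{-\ell}\le2/J,$$

and (1) holds almost surely.

The sampler continues past level $j$ only if $|\widehat\mu_j-U|\le2r_j$. This has probability at most $4r_j$ and costs $j\tau$ more pulls. Summing over dyadic $j<J$, the expected length is at most

$$\tau\Big(1+16\sqrt\ell\sum_j\sqrt j\Big)\le40\tau\sqrt{\ell J}\le C\ell\tau m^{1/4}.$$

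*Proof for Algorithm 2.* The expected total depth of a call is at most $2B+1+B\ln(K/B)\le C\ell^4D$, which gives the bound on the length.

Here $q_t$ is the median chosen in call $t$. Fix $g_0\in\mathcal G_0$ with $\|g_0-f\|_\infty\le\eta$. Let $E$ be the event that each of the $2m$ tests has $|\widehat\mu_j-f(x)|\le3\sqrt{\ell/j}$, where $x$ is its arm and $j$ its depth. By Lemma 5, $\mathbb P(E^c)\le4me^{-\ell}$.

We have $\eta\le\sqrt{\ell/K}$. So on $E$ the function $g_0$ is never deleted, and every survivor of a test of depth $j$ at $x$ satisfies

$$|g(x)-g_0(x)|\le2r_j=8\sqrt{\ell/j}.\tag{2}$$

Put $h_t=|q_t-g_0(x_t)|$ and $z_t=64\ell/h_t^2\in(0,\infty]$. On $E$, applying (2) to the first test gives $z_t\ge B$. Call $t$ *critical* if $B\le z_t<K$. Let $\xi_t$ indicate that $t$ is critical and that its second test has depth greater than $z_t$. Then

$$\mathbb P(\xi_t=1\mid\mathcal H_t)\ge\pi_t:=(B/z_t)\,\mathbf 1\{t\text{ is critical}\}.$$

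Suppose $\xi_t=1$ and $E$ holds. By (2), the second test deletes every $g$ for which $g(x_t)$ equals $q_t$ or lies beyond $q_t$ as seen from $g_0(x_t)$. These functions make up at least half of $\mathcal G$. Hence $\sum_t\xi_t\le D$ on $E$.

Since $\mathbb E[e^{-\xi_t}\mid\mathcal H_t]\le e^{-\pi_t/2}$, the variable $\exp\sum_t(\pi_t/2-\xi_t)$ has mean at most one. So on $E$, outside a further event of probability $e^{-\ell}$, we have $\sum_t\pi_t\le2(D+\ell)$. Critical calls exist only if $B<K$, and in that case

$$\sum_{t\text{ critical}}h_t^2=\frac{64\ell}B\sum_t\pi_t\le\frac1{100\ell}.$$

On $E$, every other call has $z_t\ge K$, so $h_t^2\le1/(100\ell n)$. The left side of (1) is thus at most

$$2\sum_th_t^2+2n\eta^2\le\frac4{100\ell}+\frac2{10^4\ell}<\frac1{10\ell}.\qquad∎$$

### A.3 Change of measure

**Lemma 7.** *Let $\varphi\in[0,\varphi_{\max}]$ be a function of the seed of $\mathcal A$ and of the $m$ bits it receives. Let $\mathbb E$ refer to bits from the sampler, and $\mathbb E_{\rm iid}$ to Bernoulli rewards with the same $f$. Then*

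$$\mathbb E\varphi\le e^2\,\mathbb E_{\rm iid}\varphi+\frac{\varphi_{\max}}{1000n}.$$

*Proof.* Put $p_t=f(x_t)$, and write $p[1]=p$ and $p[0]=1-p$. Let $W=\prod_tp_t[Z_t]/q_t[Z_t]$. Given the seed, a bit string $z$ determines all arms and hence all $p_t$. Successive conditioning gives

$$\mathbb E[W\mathbf 1\{Z=z\}\mid\text{seed}]\le\prod_tp_t[z_t].$$

Thus $\mathbb E[W\varphi]\le\mathbb E_{\rm iid}\varphi$.

Let $a_t=(q_t-p_t)/(p_t(1-p_t))$. Assumption 2 gives $|a_t|\le\frac{16}3|q_t-p_t|$. From $\ln u\le u-1$,

$$\ln(1/W)\le\sum_ta_t(Z_t-p_t)=\sum_ta_t(Z_t-q_t)+\sum_ta_t(q_t-p_t).$$

By Hoeffding's lemma, $\exp\sum_t\big(\ell a_t(Z_t-q_t)-\ell^2a_t^2/8\big)$ has mean at most one. So the first sum on the right is at most $1+\frac\ell8\sum_ta_t^2$, outside an event of probability $e^{-\ell}$. When (1) also holds,

$$\ln(1/W)\le1+\frac{256}{720}+\frac{16}{30\ell}<2.$$

Hence $\mathbb P(W<e^{-2})\le6ne^{-\ell}\le1/(1000n)$. Finally, $\varphi\le e^2W\varphi+\varphi_{\max}\mathbf 1\{W<e^{-2}\}$. ∎

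### A.4 The regret

For the analysis, let the learner complete all $m$ calls, even past time $n$. Given the past, step $t$ lasts at most $\lceil n/m\rceil+\kappa_m$ pulls in expectation. Therefore

$$\mathbb E\overline{\mathcal R}_n\le(\lceil n/m\rceil+\kappa_m)\,\mathbb E\sum_{t\le m}\Delta(x_t).$$

Let $\sigma\le m-1$ be the number of switches made by $\mathcal A$. The first $n$ pulls form at most $\sigma+1$ maximal runs on a single arm. Given the learner's private randomness, each run starts and ends at a bounded stopping time. Applying Lemma 5(a) to each run gives

$$\mathbb E\mathcal R_n\le\mathbb E\overline{\mathcal R}_n+2\tau(1+\mathbb E\sigma).$$

Apply Lemma 7 to $\varphi=\sum_t\Delta(x_t)$ or to $\varphi=\sum_t\Delta(x_t)+\sigma$, and take $\mathcal A$ nearly minimax. For every $m\le n$ we obtain

$$\overline V_\tau(n)\le C\Big(\frac nm+\kappa_m\Big)(I(m)+1),\qquad V_\tau(n)\le C\Big(\frac nm+\kappa_m\Big)(S(m)+1),\tag{3}$$

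$$V_\tau(n)\le C\Big(\frac nm+\kappa_m\Big)(I(m)+1)+2\tau m.\tag{4}$$

Take $m=\lceil M/\rho\rceil$, so that $n/m\le2\tau\rho$. Either $\rho=D$, or $\rho=M^{1/5}$ and $m^{1/4}\le2\rho$. In both cases $\kappa_m\le C\ell^4\tau\rho$, and (3) gives the upper bounds of Theorem 1. ∎

## Appendix B. The Lower Bounds of Theorem 1

From now on, a *run* is a maximal sequence of consecutive pulls of one arm. Put $b=\lceil\tau/2\rceil$. For $f\in\mathcal F$, define an environment as follows. The first $\tau$ pulls of each run are a warm-up and pay $0$. The rest of the run is cut into blocks of $b$ pulls. All pulls in a block pay the same fresh Bernoulli$(f(x))$ bit.

After any history, bias comes either from a warm-up or from the remainder of one block. It is at most $3\tau/4$, so Assumption 1 holds.

Given any learner for the dependent problem, an i.i.d. learner can simulate it by drawing one real sample at the start of each block. The i.i.d. learner stops after $M$ samples. If the simulation ends sooner, it fills the remaining rounds as described below. In the full simulation, let $T$ be the number of blocks started, with arms $x_1,\dots,x_T$.

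*Regret.* Let $w$ count the warm-up pulls and $u$ the runs that contain a block. Then $w\ge\tau u$, and at most $u$ blocks are incomplete. Hence

$$w+bT\ \ge\ n\ \ge\ w+bT-(b-1)u\ \ge\ w/2+bT.$$

The expected total reward is at most $b\,\mathbb E\sum_{j\le T}f(x_j)$. Since $f^*\ge1/4$,

$$\mathbb E\mathcal R_n\ge\mathbb E\Big[b\sum_{j\le T}\Delta(x_j)+\frac w8\Big].$$

The i.i.d. learner fills its remaining rounds by repeating its last arm, or any fixed arm if $T=0$. There are at most $(M-T)_+\le w/b$ such rounds, each with gap at most $1/2$. It switches at most $u\le w/b$ times. Its total cost is thus at most $\sum_j\Delta(x_j)+3w/(2b)$, whose mean is at most $(12/b)\,\mathbb E\mathcal R_n$. This gives $S(M)\le24V_\tau(n)/\tau$.

*Pseudo-regret.* Each block is immediately preceded by $b$ pulls of the same arm, and these sets of pulls are disjoint. So $b\sum_j\Delta(x_j)\le\overline{\mathcal R}_n$. This time, fill the remaining rounds with an arm drawn uniformly from the $n$ simulated pulls. The expected cost of doing so is at most $(M/n)\,\mathbb E\overline{\mathcal R}_n$. Hence $I(M)\le(1/b+1/\tau)\overline V_\tau(n)\le3\overline V_\tau(n)/\tau$. ∎

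## Appendix C. Proof of Theorem 2

### C.1 The class and the environments

Set

$$N=\Big\lceil\frac n{\tau\rho_0}\Big\rceil,\qquad\delta=\sqrt{\lambda/N},\qquad L=\Big\lfloor\frac1{4\delta}\Big\rfloor,\qquad k=\lceil66\lambda\rho_0\rceil .$$

Then $N\le n$ and $n/\tau\le\rho_0N\le2n/\tau$. The hypothesis on $\rho_0$ gives $\rho_0^4\le N/(16\lambda)^5$, and therefore

$$\delta\le1/80,\qquad L\ge1/(8\delta),\qquad\rho_0\sqrt{\lambda\delta}\le1/32.\tag{5}$$

Let $s\in\{\pm1\}^N$ be random, with uniform and $k$-wise independent coordinates. Such a law exists with support of size at most $(2N)^k$ (cf. Joffe, 1974). To build it, take a field of characteristic two with size in $[N,2N)$. Evaluate a uniformly random polynomial of degree less than $k$ at $N$ distinct points, and keep one bit of each value.

The arms are *probes* $i\in\{1,\dots,N\}$ and *guesses* $y\in\{\pm1\}^N$. A guess is *good* if $\langle y,s\rangle\ge N\delta$. For a parameter $\varepsilon\in[20\delta,1/4]$, define

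$$f_s(i)=\tfrac12+\delta s_i,\qquad f_s(y)=\tfrac12+\varepsilon\,\mathbf 1\{y\text{ is good}\}.$$

Let $\mathcal F$ consist of the $f_s$ with $s$ in the support. Then $f_s^*=1/2+\varepsilon$ and $D\le1+k\log_2(2N)\le C\lambda^2\rho_0$.

With Bernoulli rewards, pull each probe once, record the outcomes as a sign vector $y$, and then keep pulling $y$. The mean of $\langle y,s\rangle$ is $2N\delta$. By Hoeffding's inequality, $y$ is good with probability at least $1-e^{-\lambda/2}\ge1-1/n$, whatever $s$ is. So for all $m\le n$,

$$I(m)\le2\varepsilon\min\{m,N\}+1,\qquad S(m)+1\le4N.\tag{6}$$

In the dependent environment for $s$, a guess $y$ pays exactly $f_s(y)$. A run on probe $i$ pays exactly $1/2$ for its first $L\tau$ pulls. The rest of the run is cut into blocks of $\tau$ pulls, and all pulls in a block pay the same fresh Bernoulli$(f_s(i))$ bit. After any history, the bias is at most $\max\{L\tau\delta,\,3\tau/4\}\le\tau$. So Assumption 1 holds.

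Let $T$ be the number of blocks started within $n$ rounds. Each block is preceded by $\tau$ pulls of its arm, and each run containing a block is longer than $L\tau$. Thus

$$T\le n/\tau\le\rho_0N,\qquad\#\{\text{runs containing a block}\}\le8\delta n/\tau\le8\delta\rho_0N.\tag{7}$$

### C.2 Good guesses are hard to find

**Lemma 8.** *Let $s$ have any law with uniform, $k$-wise independent coordinates. For any learner, the event $H$ that a good guess is pulled within $n$ rounds has probability at most $1/2$.*

*Proof.* Change the environment so that every guess pays $1/2$. Nothing changes until the first good guess has been chosen, so $\mathbb P(H)$ is unaffected. Let $\mathbb P_s$ be the law of the resulting transcript given $s$, including the learner's seed. Let $\mathbb P_0$ be its law when all block bits are fair.

*Step 1: the likelihood ratio.* Code the block bits as $\pm1$. Let $\zeta_i$ be their sum on probe $i$, and let $T_i$ be their number. Put $\theta=\operatorname{artanh}(2\delta)\le3\delta$. Since $1\pm2\delta=\sqrt{1-4\delta^2}\,e^{\pm\theta}$,

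$$\Lambda_s:=\frac{d\mathbb P_s}{d\mathbb P_0}=(1-4\delta^2)^{T/2}e^{\theta\langle\zeta,s\rangle}.$$

Its average over the whole cube is $\overline\Lambda=(1-4\delta^2)^{T/2}\prod_i\cosh(\theta\zeta_i)$, and $\mathbb E_0\overline\Lambda=1$.

*Step 2: typical transcripts.* Under $\mathbb P_s$, the successive bits of probe $i$ can be read from an i.i.d. sequence with mean $2\delta s_i$. Likewise, the bits of all probes in time order, each multiplied by its own $s_i$, can be read from an i.i.d. sequence with mean $2\delta$. Apply Hoeffding's inequality with a union bound over probes and sample sizes. Outside an event of probability $3n^2e^{-\lambda}\le1/4$,

$$|\zeta_i|\le2\delta T_i+\sqrt{2\lambda T_i}\ \text{ for all }i,\qquad\langle\zeta,s\rangle\le2\delta T+\sqrt{2\lambda T}.$$

By (7), at most $8\delta\rho_0N$ of the $T_i$ are nonzero. The Cauchy–Schwarz inequality and (5) then give

$$\|\zeta\|_1\le2\delta\rho_0N+4\rho_0N\sqrt{\lambda\delta}\le5\rho_0N\sqrt{\lambda\delta}\le N/6.$$

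Using $N\delta^2=\lambda$, we also get $\theta\langle\zeta,s\rangle\le6\lambda\rho_0+3\lambda\sqrt{2\rho_0}\le10.5\lambda\rho_0$. So the event

$$E_s=\big\{\|\zeta\|_1\le N/6,\ \ \theta\langle\zeta,s\rangle+\lambda/2\le k/6\big\}$$

has $\mathbb P_s(E_s)\ge3/4$.

*Step 3: a polynomial bound.* Let $P(w)=\sum_{j\le k,\ j\text{ even}}w^j/j!$, so that $1\le P\le\cosh$. We claim that

$$e^u\le4P(w)\quad\text{whenever }u\le\min\{w,k/6\}.\tag{8}$$

This is clear for $u\le0$. For $0<u\le k/6$,

$$\cosh u-P(u)\le\sum_{j>k}(eu/j)^j\le\sum_{j>k}2^{-j}\le\tfrac12 .$$

Hence $P(w)\ge P(u)\ge\frac12\cosh u\ge e^u/4$, which proves (8).

*Step 4: one guess.* Fix a time $t$, and a transcript in which $X_t$ is a guess $y$ and $\|\zeta\|_1\le N/6$. Put $v=\theta\zeta+\frac\delta2y$. If $y$ is good and $E_s$ holds, then (8) applies with $u=\theta\langle\zeta,s\rangle+\lambda/2$ and $w=\langle v,s\rangle$. So for every $s$,

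$$\Lambda_s\mathbf 1\{y\text{ is good},\,E_s\}\le4e^{-\lambda/2}(1-4\delta^2)^{T/2}P(\langle v,s\rangle).$$

The right side is a polynomial in $s$ of degree at most $k$. Its mean is therefore the same as for $s$ uniform on the cube, and

$$\mathbb E_{s}P(\langle v,s\rangle)\le\prod_i\cosh v_i ,$$

where $\mathbb E_s$ averages over $s$ with the transcript fixed. Next,

$$\cosh(a+c)=\cosh a\,\cosh c\,(1+\tanh a\tanh c)\le e^{c^2/2+|ac|}\cosh a .$$

It follows that

$$\prod_i\cosh v_i\le\exp\Big(\frac{N\delta^2}8+\frac{\delta\theta}2\|\zeta\|_1\Big)\prod_i\cosh(\theta\zeta_i)\le e^{3\lambda/8}\prod_i\cosh(\theta\zeta_i).$$

Combining these bounds,

$$\mathbb E_s\big[\Lambda_s\mathbf 1\{X_t\text{ is a good guess},\,E_s\}\big]\le4e^{-\lambda/8}\,\overline\Lambda=\frac{\overline\Lambda}{4n}.$$

For all other transcripts the left side is zero. Integrating under $\mathbb P_0$ and summing over $t\le n$ gives $\mathbb P(H\cap E_s)\le1/4$. Together with Step 2, this proves $\mathbb P(H)\le1/2$. ∎

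### C.3 The regret

Return to the original environments. The total reward is at most $n/2+\varepsilon n\mathbf 1_H$, plus the sum of $Y_t-1/2$ over pulls inside blocks.

If every started block were counted in full, this last sum would have mean at most $\tau\delta\,\mathbb ET\le\delta n$. Each run has at most one incomplete block, which changes the sum by at most $\tau/2$. By (7), these changes total at most $4\delta n$. Since $\varepsilon\ge20\delta$,

$$\mathbb E\mathcal R_n\ge\varepsilon n\big(1-\mathbb P(H)\big)-5\delta n\ge\varepsilon n\big(\tfrac34-\mathbb P(H)\big).\tag{9}$$

This holds for any law of $s$. The same bound holds for the pseudo-regret, because outside $H$ every pull has gap at least $\varepsilon-\delta$. Lemma 8 now gives

$$\min\{V_\tau(n),\overline V_\tau(n)\}\ge\varepsilon n/4.\tag{10}$$

Take $\varepsilon=1/4$. By (6), $n/16\ge\tau\rho_0N/32\ge\tau\rho_0(S(M)+1)/128$. ∎

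## Appendix D. Proofs of Corollary 3 and Theorem 4

### D.1 Corollary 3

*Upper bounds.* The bound on $\overline V_\tau(n)$ follows directly from Theorem 1. For $V_\tau(n)$, use (4) with

$$m=\big\lceil\min\{M/\rho,\ M^{1/(2-\alpha)}\}\big\rceil.$$

Since $m\le\lceil M/\rho\rceil$, we have $\kappa_m\le C\ell^4\tau\rho\le2C\ell^4n/m$. Thus $V_\tau(n)=\widetilde O(Anm^{\alpha-1}+\tau m)$, which is the claim.

*The term $M^\alpha\rho^{1-\alpha}$, for $\alpha\ge1/2$.* Use the class of Appendix C with

$$\rho_0=\min\{D_0,\ (n/\tau)^{1/5}/(16\lambda)\},\qquad\varepsilon=\max\{N^{\alpha-1}/4,\ 20\delta\}.$$

Then $\varepsilon\le1/4$ and $\varepsilon\le20\sqrt\lambda\,N^{\alpha-1}$. By (6), $I(m)\le41\sqrt\lambda\,m^\alpha$ for $m\le n$. By (10), both dependent values are at least

$$nN^{\alpha-1}/16\ \ge\ \tau M^\alpha\rho_0^{1-\alpha}/32 .$$

*The term $M^{1/(2-\alpha)}$.* Now let $N=\lceil M^{1/(2-\alpha)}\rceil$ and $\varepsilon=N^{\alpha-1}/4$. For each index $i\le N$ there are two arms, $a_i$ and $b_i$. For $j\le N$, let $f_j$ equal $1/2$ everywhere, except that $f_j(a_j)=1/4$ and $f_j(b_j)=1/2+\varepsilon$. This class has $D\le1+\log_2n$.

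An i.i.d. learner pulls each $a_i$ exactly $u=\lceil64\ln n\rceil$ times. It then keeps pulling the $b_i$ whose partner had the lowest average. It errs with probability at most $Ne^{-u/32}\le1/n$. So for $m\le n$,

$$I(m)\le\varepsilon\min\{m,uN\}+u/4+1=O(m^\alpha\log n).$$

To bound $S(M)$ from below, draw $j$ uniformly. Couple any learner's trajectory with its trajectory when all means equal $1/2$, so that the two agree until an arm of index $j$ is chosen. With probability at least $1/2$, the index $j$ is not among the first $\lfloor N/2\rfloor$ distinct indices of the latter trajectory. In that case the learner either switches at least $\lfloor N/2\rfloor$ times or never pulls $b_j$. Hence

$$S(M)\ge\tfrac12\min\{\lfloor N/2\rfloor,\ M\varepsilon\}=\Omega(M^{1/(2-\alpha)}).$$

Theorem 1 then gives $V_\tau(n)=\Omega(\tau M^{1/(2-\alpha)})$.

For $\alpha\ge1/2$, take whichever of the two classes gives the larger bound on $V_\tau(n)$. For $\alpha<1/2$ the second class suffices, because $(1+4\alpha)/5\le1/(2-\alpha)$ whenever $\alpha\le3/4$. ∎

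### D.2 Theorem 4

Use the construction of Appendix C with $\tau=1$, $\rho_0=n^{1/5}/(16\lambda)$ and $\varepsilon=1/4$. Then $N=O(n^{4/5}\log n)$.

By Håstad et al. (1999), the hypothesis yields a polynomial-time map from $\lfloor n^\gamma\rfloor$ bits to $N$ signs with the following property. No family of circuits of size polynomial in $n$ distinguishes its output on a uniform seed from uniform signs with non-negligible advantage. Let $\mathcal F_n$ consist of the $f_s$ with $s$ in the range of this map.

The learner behind (6) is efficient and works for every $s$, which proves (a). Theorem 1 with $D\le1+n^\gamma$ then proves (b).

For (c), fix a polynomial-time learner. Given $s$, a randomized circuit of polynomial size can simulate this learner in the environment for $s$ and report whether $H$ occurs. Rounding the Bernoulli parameters to $n$ binary digits changes the probability of this event by $o(1)$.

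For uniform $s$, Lemma 8 gives $\mathbb P(H)\le1/2$. So $\mathbb P(H)\le1/2+o(1)$ when $s$ is the output of the generator. By (9), the expected regret averaged over seeds is at least $(1/16-o(1))\,n$. This exceeds $n/20$ for large $n$. ∎
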